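# A short proof of the maximum likelihood rate for interacting particle systems with quadratic potential energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Chen's non-asymptotic error bound for the maximum likelihood estimator of the interaction matrix of $N$ particles in $\mathbb R^d$, observed up to time $t$. Itô's formula ties the observed information to the score through an exact Lyapunov equation. Evaluating this equation at an eigenvector replaces both the mean-field approximation and the covariance concentration of the original proof. The argument also needs weaker hypotheses, removes the condition number from the bound, and improves the factor $d\log(d/\varepsilon)$ to $\sqrt{d+\log(1/\varepsilon)}$.

## 1 Introduction

Particles joined by linear springs are a basic model of collective motion, and a natural test case for learning an interaction from trajectory data. Chen [1, Theorem 3.1] proved that the maximum likelihood estimator (MLE) in this model has error of order $(Nt)^{-1/2}$, jointly in the number of particles $N$ and the observation time $t$. In this paper, we prove a stronger form of that theorem using only Itô's formula, the exponential supermartingale, the Gaussian tail bound and a union bound.

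### 1.1 Interacting $N$-particle systems

Let $\Theta$ be an unknown symmetric positive-definite $d\times d$ matrix, and let $\sigma>0$. The particles solve

$$
dX^i_s=\Theta(\overline X_s-X^i_s)\,ds+\sigma\,dW^i_s,\qquad \overline X_s=\frac1N\sum_{j=1}^N X^j_s, \tag{1.1}
$$

where $W^1,\dots,W^N$ are independent standard Brownian motions in $\mathbb R^d$. The initial positions $X^i_0$ are i.i.d. $N(0,D)$ and independent of the Brownian motions. The data are the $N$ paths on $[0,t]$.

### 1.2 Lyapunov equation: an exact identity at finite $N$

Let $Z_s$ and $W_s$ be the $d\times N$ matrices with columns $Z^i_s=(X^i_s-\overline X_s)/\sigma$ and $W^i_s$. Let $H=I_N-N^{-1}\mathbf 1\mathbf 1^T$ be the centering matrix, an orthogonal projection of trace $N-1$. Subtracting from (1.1) its average over $i$ gives

$$
dZ_s=-\Theta Z_s\,ds+dW_s\,H,\qquad Z_sH=Z_s. \tag{1.2}
$$

Define

$$
G=\int_0^t Z_sZ_s^T\,ds,\qquad S=\int_0^t dW_s\,Z_s^T,\qquad m=(N-1)t.
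$$

Apply Itô's formula to $Z_sZ_s^T$. Since $HZ_s^T=Z_s^T$ and the Itô correction is $dW_s\,H\,dW_s^T=\operatorname{tr}(H)I_d\,ds$, we obtain

$$
\Theta G+G\Theta=mI_d+Z_0Z_0^T-Z_tZ_t^T+S+S^T. \tag{1.3}
$$

Independent Ornstein–Uhlenbeck (OU) processes would satisfy the same identity with $Nt$ in place of $m$. There is therefore no need to decouple the particles.

### 1.3 Existing literature

The only earlier proof of the theorem that we know is the one in [1]. It couples (1.1) to $N$ independent OU processes, proves concentration inequalities for their empirical covariance and score, bounds two decoupling errors, and combines the estimates by Weyl's inequality. The centering (1.2) is known; see [6, Section 3.1]. For OU processes, concentration of the empirical covariance was obtained by Malliavin calculus in [2] for one long path and in [8] for independent paths. Exponential supermartingales and nets are standard tools [9, 11], and are applied to the OU score in [7], for example.

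The closest antecedent of our method is in discrete-time system identification. Sarkar and Rakhlin [10] bound the sample covariance of an autoregression from below by writing a Lyapunov-type recursion for it and controlling the cross terms as self-normalized martingales; see also [3]. Identity (1.3) is the continuous-time analogue of that recursion, and for a single OU process it is classical. The argument in [10] needs a separate upper bound on the covariance and loses logarithmic factors. For stable autoregressions, such factors were removed in [4] through a concentration inequality for the covariates. Our contribution is to observe that (1.3), evaluated at the eigenvectors of $G\Theta$, gives the upper and lower bounds together, directly for the interacting system.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The largest and smallest eigenvalues of $\Theta$ are $\theta_1$ and $\theta_d$, their ratio is $\kappa=\theta_1/\theta_d$, and $\tau_1=\|D\|$. For $\varepsilon\in(0,1)$, put

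$$
b=\frac1{\theta_d}+\frac{\tau_1}{\sigma^2},\qquad L=5d+\log\frac1\varepsilon .
$$

## 2 Maximum likelihood estimation

The log-likelihood of a $d\times d$ matrix $A$ is

$$
\ell(A)=\frac1{\sigma^2}\sum_{i=1}^N\Big[\int_0^tA(\overline X_s-X^i_s)\cdot dX^i_s-\frac12\int_0^t\|A(\overline X_s-X^i_s)\|^2\,ds\Big].
$$

This is the criterion of [1] multiplied by the constant $\sigma^{-2}$. Following the convention of [1, Remark 2.1], the MLE $\hat\Theta$ is its maximizer over all $d\times d$ matrices. The maximizer over positive-definite matrices is covered in Remark 3.3.

Substituting (1.1) gives

$$
\ell(A)=\operatorname{tr}\big(A^T(\Theta G-S)\big)-\tfrac12\operatorname{tr}(AGA^T),\qquad \nabla\ell(A)=(\Theta-A)G-S. \tag{2.1}
$$

Thus $G$ is the observed information and $-S$ is the score. We normalize them by setting

$$
K=\Theta^{1/2}G\,\Theta^{1/2},\qquad R=S\,\Theta^{1/2}.
$$

The matrix $K$ is positive semidefinite. If it is invertible, then $\ell$ is strictly concave and has a unique maximizer, given by

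$$
\hat\Theta-\Theta=-SG^{-1}=-RK^{-1}\Theta^{1/2}. \tag{2.2}
$$

The idea of the proof is that $R$ and $K$ control each other. The matrix $R$ is the terminal value of a martingale whose quadratic variation is given by $K$, so its size is of order $\|K\|^{1/2}$. In turn, (1.3) places the eigenvalues of $K$ near $m/2$, up to two endpoint terms and an error linear in $R$. For large $m$, these two facts force $K$ to be of order $m$ and $R$ to be at most of order $\sqrt m$.

## 3 Rate of convergence

**Theorem 3.1.** *Consider the system (1.1) with $N\ge2$, and let $\varepsilon\in(0,1)$. If*

$$
t\ge512\Big(\frac1{\theta_d}+\frac{\tau_1}{\sigma^2}\Big)\Big(1+\frac{5d+\log(1/\varepsilon)}N\Big), \tag{3.1}
$$

*then, with probability at least $1-3\varepsilon$, the MLE exists, is unique, and satisfies*

$$
\|\hat\Theta-\Theta\|\le17\sqrt{\frac{\theta_1\,(5d+\log(1/\varepsilon))}{Nt}}. \tag{3.2}
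$$

**Corollary 3.2** (Theorem 3.1 of [1]). *There are universal constants $C,c>0$ such that the conditions*

$$
t\ge C\kappa\Big(\frac1{\theta_d}+\frac{\tau_1}{\sigma^2}\Big)\quad\text{and}\quad\kappa d\sqrt{\frac{\log(d/\varepsilon)}N}\le c \tag{3.3}
$$

*imply that, with probability at least $1-14\varepsilon$,*

$$
\|\hat\Theta-\Theta\|\le Cd\log\Big(\frac d\varepsilon\Big)\sqrt{\Big(\frac{\tau_1}{\sigma^2t}+1\Big)\frac{\kappa\theta_1}{Nt}}. \tag{3.4}
$$

We make three comments before the proofs.

First, $\kappa$ appears in neither (3.1) nor (3.2). For $d=1$, the bound has order $\sqrt{\theta_1/(Nt)}$. This agrees with the asymptotic variance $2\theta_1/t$ of the MLE for one OU path [5, Example 1.35], divided by the number of paths.

Second, Theorem 3.1 does not need many particles. Condition (3.3) requires $N$ to be at least of order $\kappa^2d^2\log(d/\varepsilon)$, whereas (3.1) holds for every $N\ge2$ once $t$ is large enough.

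Third, the initial law is used only in the scalar tail bound behind (4.1). The same proof therefore covers independent initial positions satisfying $\mathbb E\exp(u\cdot X_0^i)\le\exp(\tau_1\|u\|^2/2)$ for all $u\in\mathbb R^d$.

*Proof of Theorem 3.1.* Put $\lambda=\sqrt{L/m}$. By (3.1), we have $m\ge Nt/2\ge256\,b(N+L)$. Hence $24\,b(N+L)\le m/8$ and $\lambda/\sqrt{\theta_d}\le1/16$. By Lemma 4.2 below, with probability at least $1-3\varepsilon$,

$$
\|Z_0\|^2\le\frac m8,\qquad\|Z_t\|^2\le\frac m8,\qquad\|R\|\le\lambda(\|K\|+2m). \tag{3.5}
$$

The rest of the argument is deterministic on this event. Note that

$$
2\|S\|\le\frac{2\|R\|}{\sqrt{\theta_d}}\le\frac{\|K\|+2m}8 .
$$

Let $\mu$ be any eigenvalue of $K$. Since $G\Theta=\Theta^{-1/2}K\Theta^{1/2}$ is similar to $K$, there is a unit vector $v\in\mathbb R^d$ with $G\Theta v=\mu v$. Then $v^TG\Theta v=\mu$, and transposing gives $v^T\Theta Gv=\mu$. Multiplying (1.3) by $v^T$ on the left and by $v$ on the right, we get

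$$
|2\mu-m|=\Big|\,\|Z_0^Tv\|^2-\|Z_t^Tv\|^2+2v^TSv\,\Big|\le\frac m8+\frac{\|K\|+2m}8. \tag{3.6}
$$

The choice $\mu=\|K\|$ gives $15\|K\|\le11m$, so $\|K\|\le m$. The right-hand side of (3.6) is therefore at most $m/2$, and every eigenvalue of $K$ is at least $m/4$. Moreover, $\|R\|\le3\lambda m$ by (3.5). Now (2.2) yields

$$
\|\hat\Theta-\Theta\|\le\|R\|\,\|K^{-1}\|\sqrt{\theta_1}\le12\sqrt{\frac{\theta_1L}m}\le17\sqrt{\frac{\theta_1L}{Nt}}.\qquad\square
$$

*Proof of Corollary 3.2.* Take $C=1024$ and $c=1/2$. We may assume $\varepsilon<1/14$, so that $h=\log(d/\varepsilon)>2$ and $L\le5d+h\le4dh$. The second condition in (3.3) gives $N\ge4dh\ge L>2$. The first condition then implies (3.1), because $\kappa\ge1$. Finally, (3.2) implies (3.4), because $17\sqrt L\le34dh$. $\square$

**Remark 3.3** (Other forms of the estimator). The event (3.5) also handles two variants of $\hat\Theta$.

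(i) *The positive-definite MLE exists and satisfies (3.2).* Let $B$ be the unique maximizer of $\ell$ over symmetric matrices. By (2.1),

$$
(B-\Theta)G+G(B-\Theta)=-(S+S^T). \tag{3.7}
$$

Adding (1.3) gives $BG+GB=mI_d+Z_0Z_0^T-Z_tZ_t^T\succ0$. Evaluating this at the eigenvectors of $B$ shows that $B\succ0$, so $B$ also maximizes $\ell$ over positive-definite matrices. Now let $(B-\Theta)v=\delta v$ with $\|v\|=1$, and put $w=\Theta^{-1/2}v$. Then (3.7) gives $\delta\,w^TKw=-v^TRw$. Since $\|w\|\ge\theta_1^{-1/2}$, we obtain $|\delta|\le\|R\|\,\|K^{-1}\|\sqrt{\theta_1}$, the same bound as before.

(ii) Formula (3.4) of [1] writes the error as $-G^{-1}S$, with the factors of (2.2) in the opposite order. Corollary 3.2 holds for that expression too, since

$$
\|G^{-1}\|\,\|S\|\le\frac{4\theta_1}m\cdot\frac{3\lambda m}{\sqrt{\theta_d}}\le17\sqrt{\frac{\kappa\theta_1L}{Nt}}.
$$

## 4 Technical lemmas

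It remains to prove the probability estimates used in (3.5). Each is a scalar Chernoff bound followed by a union bound.

### 4.1 From bilinear forms to the spectral norm

The following is the usual net argument [11, Section 4.4], stated with a random threshold.

**Lemma 4.1** (Net bound). *Let $A$ be a random $p\times q$ matrix and $\xi$ a real random variable. If $\mathbb P(u^TAv>\xi)\le\eta$ for all unit vectors $u\in\mathbb R^p$ and $v\in\mathbb R^q$, then $\mathbb P(\|A\|>2\xi)\le9^{p+q}\eta$.*

*Proof of Lemma 4.1.* Let $\mathcal N_k$ be a maximal $1/4$-separated subset of the unit sphere of $\mathbb R^k$. The open balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N_k|\le9^k$. Choose unit vectors $x,y$ with $x^TAy=\|A\|$. By maximality, there are $u\in\mathcal N_p$ and $v\in\mathcal N_q$ within $1/4$ of $x$ and $y$, respectively. Then

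$$
u^TAv=\|A\|-(x-u)^TAy-u^TA(y-v)\ge\|A\|/2.
$$

A union bound over $\mathcal N_p\times\mathcal N_q$ finishes the proof. $\square$

### 4.2 Bounds for the endpoints and the score

**Lemma 4.2** (Endpoints and score). *For all fixed $s\ge0$, $\lambda>0$ and $\varepsilon\in(0,1)$,*

$$
\mathbb P\big(\|Z_s\|^2>24\,b(N+L)\big)\le\varepsilon, \tag{4.1}
$$

$$
\mathbb P\big(\|R\|>\lambda\|K\|+2L/\lambda\big)\le\varepsilon. \tag{4.2}
$$

*Proof of Lemma 4.2.* Fix unit vectors $u\in\mathbb R^d$ and $v\in\mathbb R^N$. Solving the linear equation (1.2) gives

$$
u^TZ_sv=\sum_{i=1}^N(Hv)_i\Big[\frac1\sigma\,u^Te^{-s\Theta}X^i_0+\int_0^su^Te^{-(s-r)\Theta}\,dW^i_r\Big].
$$

The terms in brackets are independent centered Gaussian variables, each of variance at most $\tau_1/\sigma^2+1/(2\theta_d)\le b$. Since $\|Hv\|\le1$, the sum is centered Gaussian with variance at most $b$. It therefore exceeds $\xi=\sqrt{6b(N+L)}$ with probability at most $e^{-\xi^2/(2b)}=e^{-3(N+L)}$. As $9^{d+N}e^{-3(N+L)}\le\varepsilon$, Lemma 4.1 gives (4.1).

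For (4.2), fix unit vectors $u,v\in\mathbb R^d$. Then $u^TRv=M_t$, where

$$
M_r=\sum_{i=1}^N\int_0^r\big(v^T\Theta^{1/2}Z^i_s\big)\,u\cdot dW^i_s
$$

is a continuous local martingale with $M_0=0$ and quadratic variation $[M]_t=v^TKv\le\|K\|$. By Itô's formula, $\exp(\lambda M_r-\lambda^2[M]_r/2)$ is a positive local martingale starting from $1$, so its expectation is at most $1$ by Fatou's lemma. Markov's inequality gives

$$
\mathbb P\Big(u^TRv>\frac\lambda2\|K\|+\frac L\lambda\Big)\le\mathbb P\Big(\lambda M_t-\frac{\lambda^2}2[M]_t>L\Big)\le e^{-L}.
$$

As $9^{2d}e^{-L}\le\varepsilon$, Lemma 4.1 gives (4.2). $\square$
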